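# Nesting Suffices: a Short Proof of the Covering Bound for Hilbert Canonization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting a point cloud along a Hilbert curve makes any model applied to it permutation invariant. Sverdlov, Friedman, Hordan and Dym showed that the covering number of the sorted clouds grows only polynomially with the number of points. Their proof carries a one-dimensional cover through the curve by means of a Hölder estimate. We give a direct proof: a cloud sorted on a fine dyadic grid is also sorted on every coarser one, so it is enough to count nondecreasing sequences of coarse cubes. This proves the theorem on its whole range of parameters, with a smaller bound and no auxiliary lemmas. Continuity of the curve is never used, so the proof also applies to Z-order. The new bound is exact at dyadic radii, where it equals the covering number of the quotient space.

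## 1 Introduction

A point cloud has no preferred ordering, but many architectures take an ordered list as input. Canonization resolves this by choosing one ordering for each cloud. Point Transformer V3 [7], for example, orders points along Hilbert and Z-order curves.

Sverdlov et al. [5] compare canonizations by the covering numbers of their images, since these numbers enter the generalization bound of Xu and Mannor [8]. For clouds of $n$ points in $[0,1]^d$, they show that lexicographic sorting has a covering number exponential in $n$. Their main new theorem [5, Theorem 4.3] gives a polynomial bound for the Hilbert canonization $c_m$ of resolution $m$. Writing $K=[0,1]^{d\times n}$, it states that for all integers $d,n,m\ge2$ and all $2^{-m-1}<\epsilon<1$,

$$
\mathcal N(c_m(K),\rho_\infty,\epsilon)\le\binom{n+\lceil 1/(2\delta)\rceil-1}{n},
\qquad
\delta=\left(\frac{\epsilon-2^{-m-1}}{4}\right)^d. \tag{1}
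$$

This note makes two contributions.

1. **A direct proof.** We prove a stronger form of (1) by writing down a cover and counting its elements. Only the nesting of the Hilbert construction is used (Section 2).
2. **Sharpness.** We show that this cover is minimal at dyadic radii, and that polynomial growth fails for $\epsilon<2^{-m-1}$ (Section 3). Neither fact is needed for the proof of (1).

### 1.1 Related Work

**The earlier proof.** The only proof of (1) that we know is in [5, Appendix A.4]. It has five steps:

1. Round to the level-$m$ grid, and check that rounding is compatible with the canonization.
2. Prove a Hölder estimate for the discrete Hilbert map, analogous to the classical one [3, Theorem 2.1].
3. Transport a cover through this map, converting diameters to radii.
4. Invoke the isometry between one-dimensional sorted clouds and their orbits.
5. Cover the one-dimensional quotient by counting multisets of grid centers.

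Our proof keeps the rounding and the elementary count, which also appears in [5, Lemma 4.2]. By rounding at the scale of $\epsilon$ instead of the scale of the canonization, it dispenses with steps 2–4.

**Spatial sorting.** It is well known that Z-order and Hilbert sorting list the points of each dyadic cube consecutively. This underlies the construction of quadtrees by sorting [1] and of linear octrees; see [6] for a recent account. What we add is the observation that this property alone implies (1).

**Continuity of canonizations.** Canonization is a general method for obtaining invariant models [4], but for permutations of point clouds in dimension $d\ge2$ it cannot be continuous [2]. In [5], optimal covering numbers are derived for isometric canonizations. Section 3 shows that Hilbert canonization, although discontinuous, is optimal at every dyadic radius that it resolves.

### 1.2 Notation

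**Point clouds.** Throughout, $d,n,m$ are positive integers. We write $X\in K$ as the list $(x_1,\dots,x_n)$ of its columns and set $\rho_\infty(X,Y)=\max_i\|x_i-y_i\|_\infty$. The group $\mathbb G=S_n$ permutes the columns. Its orbits $[X]$ form the quotient $K/\mathbb G$, with metric $\rho_{\mathbb G}([X],[Y])=\min_{g\in\mathbb G}\rho_\infty(gX,Y)$. A *canonization* is a map $c:K\to K$ that is constant on orbits and satisfies $c(X)\in[X]$.

**Covering number.** For a subset $A$ of a space with metric $\rho$, we denote by $\mathcal N(A,\rho,\epsilon)$ the least number of closed $\epsilon$-balls that cover $A$. As in [5], the centers may lie anywhere in the ambient space.

**Dyadic partitions.** For $k\ge0$, let $\mathcal I_k$ be the partition of $[0,1]$ into $2^k$ intervals of equal length. Each is closed on the left and open on the right, except the last, which is closed. Products of $d$ such intervals are the *level-$k$ cubes*. There are $2^{dk}$ of them, and they partition $[0,1]^d$.

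## 2 Hilbert Curve Canonization

We use the definition from [5]; see also [3, Section 2]. The Hilbert construction is a sequence of bijections $H_k$ from $\mathcal I_{dk}$ to the level-$k$ cubes, where $H_0([0,1])=[0,1]^d$. It has two defining properties.

- **Adjacency.** Consecutive intervals are sent to neighboring cubes.
- **Nesting.** If $I\in\mathcal I_{d(k+1)}$ lies in $J\in\mathcal I_{dk}$, then $H_{k+1}(I)\subseteq H_k(J)$.

Each column of a cloud lies in $H_m(I)$ for exactly one $I\in\mathcal I_{dm}$. The *Hilbert canonization* $c_m$ lists the columns so that these intervals run from left to right. Columns that share an interval are listed lexicographically.

**Theorem 2.1.** *Suppose that $2^{-m-1}\le\epsilon<1$, and let $k$ be the integer with $2^{-k-1}\le\epsilon<2^{-k}$. Then*

$$
\mathcal N(c_m(K),\rho_\infty,\epsilon)\le\binom{n+2^{dk}-1}{n}. \tag{2}
$$

*In particular, (1) holds whenever $2^{-m-1}<\epsilon<1$.*

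*Proof.* The assumption on $\epsilon$ gives $0\le k\le m$. Put $q=2^{dk}$, list the intervals of $\mathcal I_{dk}$ from left to right as $J_1,\dots,J_q$, and let $z_a$ be the center of the cube $H_k(J_a)$. Define

$$
C=\{(z_{a_1},\dots,z_{a_n}) : 1\le a_1\le\dots\le a_n\le q\}\subseteq K .
$$

Then $|C|=\binom{n+q-1}{n}$, because $(a_i)\mapsto\{a_1,a_2+1,\dots,a_n+n-1\}$ is a bijection from these sequences to the $n$-element subsets of $\{1,\dots,n+q-1\}$.

Let $(x_1,\dots,x_n)\in c_m(K)$. By definition, $x_i\in H_m(I_i)$ for intervals $I_1,\dots,I_n\in\mathcal I_{dm}$ that run from left to right, possibly with repetitions. Since $k\le m$, each $I_i$ lies in a unique $J_{a_i}$, and $a_1\le\dots\le a_n$. Nesting, applied $m-k$ times, gives

$$
x_i\in H_m(I_i)\subseteq H_k(J_{a_i}),
\qquad\text{so}\qquad
\|x_i-z_{a_i}\|_\infty\le2^{-k-1}\le\epsilon .
$$

Thus $C$ is an $\epsilon$-cover of $c_m(K)$, which proves (2).

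If $\epsilon>2^{-m-1}$, then $0<2\delta<2(\epsilon/4)^d<\epsilon^d<1/q$. Hence $q\le\lceil1/(2\delta)\rceil$, and (2) implies (1). $\square$

For fixed $d,m,\epsilon$, both bounds are polynomials in $n$, but their degrees differ considerably. For $d=3$, $m=12$ and $\epsilon=1/8$, the degree in (1) exceeds $16{,}000$, while the degree in (2) is $63$.

The proof uses neither adjacency nor the rule for breaking ties. It therefore applies to any nested sequence of bijections $H_k$.

**Example 2.2 (Z-order).** Send the interval with binary left endpoint $0.b_1b_2\dots b_{dk}$ to the level-$k$ cube whose lower corner has $j$-th coordinate $0.b_jb_{d+j}\dots b_{(k-1)d+j}$. This is a bijection, and appending $d$ digits selects a subcube, so nesting holds. Hence Theorem 2.1 holds for Z-order sorting, although adjacency fails for $d\ge2$.

> **Conclusion 1.** Nesting alone gives a polynomial covering number. The same bound holds for Hilbert and Z-order canonization.

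## 3 Sharpness: From Optimal to Exponential

Following [5], call a canonization *optimal* at radius $\epsilon$ if its image has the same covering number as the quotient. No canonization can have a smaller one. We first show that $c_m$ is optimal at dyadic radii.

**Proposition 3.1** (Proof in Appendix A.1). *If $\epsilon=2^{-k-1}$ for an integer $0\le k\le m$, then*

$$
\mathcal N(c_m(K),\rho_\infty,\epsilon)
=\mathcal N(K/\mathbb G,\rho_{\mathbb G},\epsilon)
=\binom{n+2^{dk}-1}{n}.
$$

*Proof idea.* Stretch the grid of cube centers until it reaches the boundary of $[0,1]^d$. Its spacing then exceeds $2\epsilon$, so different multisets of grid points need different balls.

Every interval $(\epsilon/2,\epsilon]$ contains a power of two, and covering numbers are nonincreasing in the radius. It follows that for all $2^{-m-1}\le\epsilon<1$,

$$
\mathcal N(K/\mathbb G,\rho_{\mathbb G},\epsilon)
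\le\mathcal N(c_m(K),\rho_\infty,\epsilon)
\le\mathcal N(K/\mathbb G,\rho_{\mathbb G},\epsilon/2). \tag{3}
$$

Next, we show that the lower limit on $\epsilon$ in Theorem 2.1 cannot be relaxed.

**Proposition 3.2** (Proof in Appendix A.2). *If $d\ge2$ and $0<\epsilon<2^{-m-1}$, then*

$$
\mathcal N(c_m(K),\rho_\infty,\epsilon)\ge2^{(d-1)n}.
$$

*Proof idea.* Inside one level-$m$ cube, $c_m$ is lexicographic sorting. As in [5, Lemma 4.1], sorting the first row places no constraint on the others.

> **Conclusion 2.** For $2^{-m-1}\le\epsilon<1$, Hilbert canonization matches the quotient up to a factor of two in the radius, and matches it exactly at dyadic radii. At smaller radii, with $d\ge2$, its covering number is exponential in $n$.

## 4 Conclusion

The covering bound for Hilbert canonization follows from one property of the construction: coarsening the grid preserves the order. Counting ordered sequences of coarse cubes proves the theorem of [5], lowers the degree of the polynomial, and gives the exact covering number at dyadic radii.

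**Limitations and Future Work.** At general radii, (3) does not determine the exact covering number. Also, all our results hold equally for Hilbert and Z-order sorting. An explanation of any practical difference between the two would need other radii, other metrics, or assumptions on the data.

## References

[1] M. Bern, D. Eppstein and S.-H. Teng. Parallel construction of quadtrees and quality triangulations. *International Journal of Computational Geometry & Applications* 9(6):517–532, 1999.

[2] N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

[3] Z. He and A. B. Owen. Extensible grids: uniform sampling on a space-filling curve. arXiv:1406.4549, 2014.

[4] S.-O. Kaba, A. K. Mondal, Y. Zhang, Y. Bengio and S. Ravanbakhsh. Equivariance with learned canonicalization functions. *ICML*, 2023.

[5] Y. Sverdlov, B. Friedman, S. Hordan and N. Dym. When and how to canonize: a generalization perspective. arXiv:2605.11008, 2026.

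[6] P. D. Viñambres, M. Yermo, S. R. Alcaraz, O. G. Lorenzo, F. F. Rivera and J. C. Cabaleiro. Efficient neighbourhood search in 3D point clouds through space-filling curves and linear octrees. arXiv:2603.06771, 2026.

[7] X. Wu, L. Jiang, P.-S. Wang, Z. Liu, X. Liu, Y. Qiao, W. Ouyang, T. He and H. Zhao. Point Transformer V3: simpler, faster, stronger. *CVPR*, 2024.

[8] H. Xu and S. Mannor. Robustness and generalization. *Machine Learning* 86(3):391–423, 2012.

## Appendix A: Proofs for Section 3

Both proofs use the fact that a closed $\epsilon$-ball cannot contain two points more than $2\epsilon$ apart.

### A.1 Optimality at Dyadic Radii

*Proof of Proposition 3.1.* Write $B=\binom{n+2^{dk}-1}{n}$. For any canonization $c$, the map $X\mapsto[X]$ is $1$-Lipschitz and sends $c(K)$ onto $K/\mathbb G$. It therefore sends an $\epsilon$-cover of $c(K)$ to an $\epsilon$-cover of the quotient, as observed in [5, Proposition 2.2]. Together with Theorem 2.1, this gives

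$$
\mathcal N(K/\mathbb G,\rho_{\mathbb G},\epsilon)\le\mathcal N(c_m(K),\rho_\infty,\epsilon)\le B .
$$

It remains to show that the quotient needs at least $B$ balls. This is clear for $k=0$, where $B=1$. For $k\ge1$, consider the grid

$$
\Gamma=\left\{\frac{j}{2^k-1}: j=0,\dots,2^k-1\right\}^d .
$$

It has $2^{dk}$ points, and distinct points are at $\ell_\infty$ distance at least $1/(2^k-1)>2\epsilon$. Clouds with all columns in $\Gamma$ form exactly $B$ orbits, one for each multiset of $n$ grid points.

Let $X$ and $Y$ be two such clouds in different orbits. For every permutation $g$, the clouds $gX$ and $Y$ differ in some column, so $\rho_\infty(gX,Y)>2\epsilon$. Hence $\rho_{\mathbb G}([X],[Y])>2\epsilon$, and these $B$ orbits need $B$ different balls. $\square$

### A.2 Exponential Growth Below the Resolution

*Proof of Proposition 3.2.* Choose $t$ with $2\epsilon<t<2^{-m}$. Consider the $2^{(d-1)n}$ clouds whose first row is $(t/n,2t/n,\dots,t)$ and whose other entries belong to $\{0,t\}$.

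All columns of such a cloud lie in the level-$m$ cube $[0,2^{-m})^d$, and they are already in lexicographic order. The cloud is therefore fixed by $c_m$ and belongs to $c_m(K)$. Any two distinct clouds in this family are at distance $t>2\epsilon$, so an $\epsilon$-cover needs at least $2^{(d-1)n}$ balls. $\square$
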